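# Maximum Entropy Deblurring without Boundary Conditions: Consistency and a Geometric Criterion for the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We restore a nonnegative image of finite entropy from blurred samples in Gaussian white noise. The samples are taken in a finite window, and no boundary condition is imposed. For radial masks that are positive on a disc and have a profile of bounded variation, one black disc slightly larger than the mask, at an unknown place, makes maximum entropy restoration strongly $L^1$-consistent. The size of the disc is sharp, and no linear filter is consistent on this class of images.

For such images and for defocus masks like the pillbox, a geometric condition governs the rate in a local transport norm. The rate is polynomial at points from which every chain of steps of one mask diameter reaches the black set. It is logarithmic, and no estimator does better, where some chain stays bright and leaves the window without grazing. If all chains reach the black set, a suitable bandwidth gives the minimax rate, which is $N^{-2/5}$ for the pillbox and $N^2$ pixels.

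**Key words:** Image restoration, maximum entropy method, unknown boundaries, positivity, unique continuation, minimax rates.

## 1 Motivation

A photograph shows a scene inside a window, but blur also brings in light from outside. Let $\Omega=(0,1)^2$ be the window, and let the mask $q$ vanish outside the disc $B_r$ of radius $r<1/2$ about the origin. The part of the scene $\bar u\ge0$ that affects the picture lies in $D=\Omega+B_r$. On the grid $\Omega_h=\Omega\cap h\mathbb Z^2$, $h=1/N$, we observe

$$v_x=(q*\bar u)(x)+e_x,\qquad x\in\Omega_h, \tag{1.1}$$

with independent $N(0,\sigma^2)$ errors.

This problem is underdetermined however fine the grid is. Each zero of the transfer function gives a wave $f$ with $q*f=0$, and such waves are familiar as ringing. The usual remedy is a zero, periodic or reflecting boundary condition, which real scenes do not obey. One can also leave the exterior unknown and let a regularizer choose a solution [2, 4, 17]. This works well in experiments, but we know of no theorem that says when the chosen solution is the right one.

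Noll [14] proved almost sure $L^1$-consistency of a maximum entropy method in which the data are smoothed first. His scene vanishes outside $\Omega$ and is smooth and strictly positive inside, with $\log\bar u$ in the range of the adjoint blur. His experiments show boundary ringing, which a black frame as wide as the mask removes. They also set the method beside a much faster linear filter. Two questions remain. What do black regions contribute to a restoration? And can the nonlinear method do something that no linear filter can?

We answer both in the model (1.1), for the masks defined in Section 2. The *black set* $Z$ is the largest open subset of $D$ on which $\bar u=0$ a.e. The *bright set* $L$ consists of the points of $D$ near which $\bar u$ is essentially bounded away from zero. Our basic hypothesis is

$$Z\text{ contains a closed disc of radius }r. \tag{BP}$$

Under (BP), maximum entropy is consistent on all of $D$, including the margin outside the window. It needs no smoothness, no source condition and no knowledge of $Z$. A smaller disc does not suffice, and no linear filter has this property (Theorem 6.1).

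The rate depends on the rest of the black set. Given $y\in D$ and a unit vector $\theta$, move from $y$ in steps of $\pm2r\theta$ for as long as the midpoint of each step lies in $\Omega$. The points reached form the *chain*

$$\{y+2jr\theta:\ j_-\le j\le j_+\}\subset D,\qquad j_-\le0\le j_+.$$

Its *exits* are the first midpoints outside $\Omega$, namely $y+(2j_\pm\pm1)r\theta$. We call $y$

- *anchored* if every chain through $y$ meets $Z$;
- *free* if some chain through $y$ lies in $L$ and has both exits outside $\bar\Omega$.

For any other point, all chains that avoid $Z$ graze: they contain a point outside $Z\cup L$ or have an exit on $\partial\Omega$. For defocus masks, under (BP) and in a local transport norm, the rate is polynomial near anchored points, while the minimax rate near free points is exactly $1/\log N$ (Theorem 6.2). If all points are anchored, we find the minimax exponent (Theorem 6.3).

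The benefit of positivity has been studied since Frieden [8]. The closest rigorous results we know concern nearly black objects or point sources [7, 13]. Here the black set may have small area, and the image is otherwise arbitrary.

Uniqueness for solutions of a radial convolution equation that vanish on a disc goes back to John [10] and Volchkov [22]. Lemma 3.1 is that known result, and its proof is a dual form of the one in [1]. Cancellation of singularities at antipodal points of a circle is known from [16, 18], and chains of such cancellations occur in [19]. The control condition and the compactness argument in Proposition 5.4 are modelled on [3]. The separate treatment of frequencies below $\log(1/\delta)$, where $\delta$ is the data error, is borrowed from quantitative unique continuation [12]. For related results in tomography see [6, 11].

The new ingredients are a quantitative form of the uniqueness theorem (Section 4) and its combination with positivity. Together they show that every black region, however thin, is recovered at a polynomial rate and can therefore anchor chains.

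## 2 The Restoration Program

A *radial mask* is a function $q(x)=q_0(|x|)$ with $\int q=1$, where $q_0$ has bounded variation, is positive on $[0,r)$ and vanishes elsewhere. It is a *defocus mask* if

$$q(x)=a(|x|^2)(r^2-|x|^2)^\nu\quad\text{on }B_r,$$

with $\nu\ge0$ and $a$ positive and real analytic near $[0,r^2]$. We then put $\beta=\nu+3/2$. The pillbox and the truncated Gaussian are defocus masks with $\beta=3/2$.

An *image* is a function $u\ge0$ in $L^1(D)$, extended by zero, with $\mathcal I(u)=\int_Du\log u<\infty$. By [5], $\mathcal I$ is strictly convex and weakly lower semicontinuous, and has weakly compact level sets. Moreover, if $u_j\to u$ weakly and $\mathcal I(u_j)\to\mathcal I(u)<\infty$, then $\|u_j-u\|_1\to0$.

For open $U$ let $U^t=\{x\in U:\operatorname{dist}(x,\partial U)>t\}$. Fix an even $k\in C_c^\infty(B_1)$ with $k\ge0$ and $\int k=1$, and numbers $0<\gamma<1<\tau$. With $b=h^\gamma$ and $k_b=b^{-2}k(\cdot/b)$, put

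$$(K_hv)_x=h^2\sum_{z\in\Omega_h}k_b(x-z)v_z,\qquad \|w\|_h^2=h^2\sum_{x\in\Omega_h\cap\Omega^b}w_x^2 .$$

Let $Q_hu$ be the restriction of $q*u$ to $\Omega_h$. The restoration $\hat u_h$ solves

$$(P)\qquad\begin{array}{ll}\text{minimize}&\mathcal I(u)\\ \text{subject to}&\|K_h(Q_hu-v)\|_h\le\tau\sigma\|k\|_2\,h/b,\quad u\ge0.\end{array}$$

If no image is feasible, we put $\hat u_h=0$. This is the smoothed program of [14], posed on $D$ and without normalization of the mass, which is unknown. The tolerance is asymptotically $\tau$ times the standard deviation of the smoothed noise.

Constants $C,c>0$ may change from line to line. They never depend on $h$, or on the parameters $n,\lambda,\delta$ used below.

**Lemma 2.1** *Let $q$ be a radial mask. There are events $\mathcal E_h$, depending only on the noise, with $\Pr(\mathcal E_h^c)\le e^{-c/b^2}$ for small $h$, on which the true image is feasible. On $\mathcal E_h$ the error $f=\hat u_h-\bar u$ is nonnegative on $Z$, and*

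$$\|f\|_1\le C,\qquad\|k_b*q*f\|_{L^2(\Omega^{2b})}\le Ch/b,\qquad\|q*f\|_{L^1(\Omega)}\le C(b+h/b).$$

*The constant $C$ depends on $\bar u$ only through an upper bound for $\mathcal I(\bar u)$.*

**Proof.** Let $\mathcal E_h$ be the event that $\|K_he\|_h$ does not exceed the tolerance. The mean square of $\|K_he\|_h$ is at most $(1+o(1))(\sigma\|k\|_2h/b)^2$, and $e\mapsto\|K_he\|_h$ is $2h$-Lipschitz. Gaussian concentration gives the probability bound. On $\mathcal E_h$ we have $\mathcal I(\hat u_h)\le\mathcal I(\bar u)$, hence $\|f\|_1\le C$, and also $\|K_hQ_hf\|_h\le Ch/b$.

An annulus of width $4h$ meets a disc of radius $3b$ in area $O(hb)$. Integrating against $|dq_0|$, we see that the oscillation of $q(\cdot-y)$ over discs of radius $2h$ has integral $O(hb)$ over any disc of radius $3b$. Consequently

$$\Big|h^2\sum_zk_b(x-z)q(z-y)-(k_b*q)(x-y)\Big|\le Ch/b$$

uniformly in $x\in\Omega^b$ and $y$. So $K_hQ_hf$ differs from $k_b*q*f$ by $O(h/b)$ at the grid points of $\Omega^b$. The latter function is $C/b$-Lipschitz, which proves the second estimate. The third follows from $\|k_b*q-q\|_1\le Cb$ and $\|q*f\|_\infty\le C$. □

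## 3 Uniqueness

In this section $q$ is a radial mask. We write $\hat\phi(\xi)=\int e^{-ix\cdot\xi}\phi(x)\,dx$. The projection $p(t)=\int q(t,x_2)\,dx_2$ is even, has support $[-r,r]$, and satisfies $\hat q(\xi)=\hat p(|\xi|)$.

For even $g\in C_c^\infty(\mathbb R)$ define $g^\sharp$ by $\widehat{g^\sharp}(\xi)=\hat g(|\xi|)$. By the Paley–Wiener theorem, $g\mapsto g^\sharp$ continuously maps test functions supported in $[-R,R]$ to test functions supported in $\bar B_R$. Clearly $q*g^\sharp=(p*g)^\sharp$.

Let $\phi=\sum_{m\in\mathbb Z}\phi_m$ be the angular Fourier series of a test function supported in $\bar B_R$. Let $\partial^{(m)}$ be the differential operator with symbol $(\xi_1\pm i\xi_2)^{|m|}$, where $\pm$ is the sign of $m$. The Taylor series of $\hat\phi_m$ is this symbol times a series in $|\xi|^2$. Hence

$$\phi_m=\partial^{(m)}g_m^\sharp,\qquad \hat g_m(s)=s^{-|m|}\hat\phi_m(s,0), \tag{3.1}$$

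where $g_m$ is an even test function supported in $[-R,R]$.

Finally, a comparison of support functions shows that $\bar B(x,r+\eta)\subset D$ implies $\bar B(x,\eta)\subset\Omega$.

**Lemma 3.1** (cf. [1, 10, 22]) *If $f\in\mathcal D'(D)$ vanishes near a closed disc of radius $r$ in $D$, and $q*f=0$ in $\Omega$, then $f=0$.*

**Proof.** Let $X$ be the nonempty set of $x\in\Omega$ such that $f$ vanishes near $\bar B(x,r)$. We show that $x\in X$ and $B(x,\rho)\subset\Omega$ imply $f=0$ in $B(x,r+\rho)$. Then $X$ is open and closed in $\Omega$, and the lemma follows.

Translate $x$ to $0$ and fix $m$. The formula $\langle U,g\rangle=\langle f,\partial^{(m)}g^\sharp\rangle$, for even $g$, defines an even distribution on $(-r-\rho,r+\rho)$. It vanishes near $[-r,r]$, and $p*U=0$ in $(-\rho,\rho)$. Suppose its support had a smallest positive point $t_0$. Titchmarsh's convolution theorem [9, Theorem 4.3.3] would put $t_0-r\in(0,\rho)$ in the support of $p*U$. So $U=0$, and (3.1) shows that $f$ annihilates all test functions in $B_{r+\rho}$. □

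**Proposition 3.2** *Assume (BP). There are a disc $B^*\subset Z$ of radius larger than $r$ and a test function $w_0$ in $\Omega$ such that every $f\in\mathcal D'(D)$ with $f\ge0$ in $Z$ satisfies*

$$\int_{B^*}f\le\langle q*f,w_0\rangle. \tag{3.2}$$

*If in addition $q*f=0$ in $\Omega$, then $f=0$.*

**Proof.** Choose $\bar B(x_0,r+2\eta)\subset Z$, and a test function $w_0\ge0$ that is positive exactly on $B(x_0,2\eta)$. Then $q*w_0$ is nonnegative, supported in $Z$ and positive on $B(x_0,r+2\eta)$. After scaling, it is at least $1$ on $B^*=B(x_0,r+\eta)$. This gives (3.2), and Lemma 3.1 gives the rest. □

## 4 Division Theorem

In this section and the next, $q$ is a defocus mask. We first describe its transfer function.

**Lemma 4.1** (i) *In a sector $\Sigma=\{|s|>s_0,\ |\arg s|<\vartheta_0\}$ we have $\hat p(s)=e^{irs}a_+(s)+e^{-irs}a_-(s)$, with $a_\pm$ holomorphic and $|a_\pm(s)|\asymp|s|^{-\beta}$.*

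(ii) *There is a distribution $E$ supported in $(-\infty,-r]$ such that $p*E$ is the Dirac mass at $0$.*

**Proof.** The substitution $x_2=z\sqrt{r^2-t^2}$ gives $p(t)=(r^2-t^2)_+^{\beta-1}a_0(t)$, where $a_0$ is even, positive and analytic near $[-r,r]$.

For (i), deform the path in $\hat p(s)=\int_{-r}^re^{-ist}p(t)\,dt$ into the polygon through $-r-i\epsilon$ and $r-i\epsilon$. By Watson's lemma [15], the vertical sides contribute $e^{\pm irs}s^{-\beta}(c_\pm+o(1))$ with $c_\pm\ne0$. The horizontal side contributes $O(e^{r|\operatorname{Im}s|-\epsilon\operatorname{Re}s})$. In a thin sector this can be absorbed into $e^{irs}a_+$.

For (ii), expand $a_0$ in powers of $r^2-t^2$ to an order $J>\beta$. The remainder contributes $O(|s|^{-J}e^{r|\operatorname{Im}s|})$ to $\hat p$, and the other terms give Bessel functions. Hankel's expansion [15] yields

$$\hat p(s)=cs^{-\beta}\big(\cos(rs-\pi\beta/2)+o(e^{r|\operatorname{Im}s|})\big),\qquad \operatorname{Re}s\ge0,\ |s|\to\infty.$$

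As $\hat p$ is even, $|\hat p(s)|\ge c|s|^{-\beta}e^{r\operatorname{Im}s}$ in a half plane $\operatorname{Im}s\ge s_1$. The inverse Fourier–Laplace transform of $1/\hat p$ along $\operatorname{Im}s=s_1$ is the required $E$. □

We use the cutoff functions of Ehrenpreis. A *cutoff of order $n$* is a function $0\le\chi\le1$, supported in a fixed compact set, with $|\partial^\alpha\chi|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n+3$. Such functions exist equal to $1$ on a given compact set and supported in a given neighbourhood of it [9, Theorem 1.4.2]. Products of them give finite partitions of unity. Put

$$[\phi]_n=\sup_\xi\,(1+|\xi|/n)^n|\hat\phi(\xi)|.$$

The weight is submultiplicative, and $|\hat\chi(\xi)|\le C^n(1+|\xi|/n)^{-n-3}$. Hence

$$[\chi]_n\le C^n,\qquad[\chi\phi]_n\le C^n[\phi]_n,\qquad\|\partial^\alpha\phi\|_\infty\le Cn^{2+|\alpha|}[\phi]_n\quad(|\alpha|\le n-3). \tag{4.1}$$

**Lemma 4.2** *Let $C_0\ge1$. Suppose that $g$ and the coefficients of a first order operator $\mathcal L$ are holomorphic in the polydisc of radius $1/C_0$ about $x\in\mathbb R^2$, and that the coefficients are bounded by $C_0$. If $|\partial^\alpha\omega(x)|\le(C_0n)^{|\alpha|}$ for $|\alpha|\le n$, then*

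$$|\mathcal L^n(g\omega)(x)|\le(Cn)^n\sup|g|,$$

*where $C$ depends only on $C_0$.*

**Proof.** We may replace $\omega$ by its Taylor polynomial of degree $n$, which is bounded by $e^{2n}$ in the polydisc. Shrink the radius to zero in $n$ equal steps. By Cauchy's estimate, each application of $\mathcal L$ costs a factor $Cn$. □

The next result divides a test function by the mask, leaving a remainder of nearly the size of the mask.

**Theorem 4.3** *Let $0<\eta<\rho$. There is an integer $d$ such that for each $A\ge1$ there is $C_A$ with the following property. If $n\ge C_A$, every test function $\phi$ supported in $\bar B_{r+\rho}$ with $[\phi]_n\le1$ can be written as*

$$\phi=q*w+\psi+\phi',\qquad \|w\|_\infty\le C_A^n,\quad[\psi]_{n-d}\le C_A^n,\quad\|\phi'\|_\infty\le A^{-n},$$

*with test functions $w$ and $\psi$ supported in $\bar B_\rho$ and $\bar B_{r+\eta}$, respectively.*

**Proof.** Put $R=r+\rho$. Apply (4.1) and Lemma 4.2 to $n-3$ powers of $x_1\partial_2-x_2\partial_1$. This gives $\|\phi_m\|_\infty\le Cn^2(C_1n/|m|)^{n-3}$, with $C_1$ independent of $A$. For $M=2C_1A$ and large $n$, the function $\phi'=\sum_{|m|>Mn}\phi_m$ therefore satisfies the required bound. From here on, constants may depend on $A$.

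Fix $|m|\le Mn$ and let $g=n^{|m|}g_m$, with $g_m$ from (3.1). Averaging over rotations gives $[\phi_m]_n\le1$. We claim that

$$|\hat g(s)|\le C^n(1+|s|/n)^{-n-|m|},\qquad s\in\mathbb R. \tag{4.2}$$

For $|s|\ge n$ this follows from $\hat g(s)=(n/s)^{|m|}\hat\phi_m(s,0)$. For $|s|\le n$ it follows from the maximum principle, since $|\hat g|\le Cn^2e^{Rn}$ on the complex circle $|s|=n$.

Multiply $E$ by a fixed cutoff to obtain a compactly supported $E_1$ equal to $E$ on $(-3R,\infty)$. Then $|\hat E_1(s)|\le C(1+|s|)^d$ for some $d$. The function $E_1*g$ is supported in $(-\infty,\rho]$, and $p*E_1*g=g$ on $[0,\infty)$.

Let $\chi$ be a cutoff of order $n+|m|$, equal to $1$ on $[\eta,\rho]$ and supported in $(0,\infty)$. Put

$$w_1=\chi\cdot(E_1*g),\qquad w_2(t)=w_1(t)+w_1(-t),\qquad \psi_2=g-p*w_2 .$$

Then $w_2$ is even and supported in $[-\rho,\rho]$. On $[r+\eta,\infty)$ we have $p*w_2=p*w_1=g$. So the even function $\psi_2$ is supported in $[-r-\eta,r+\eta]$.

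Since $n+|m|\le(M+1)n$, we have $\int(1+|s|/n)^{n+|m|}|\hat\chi|\le C^n$. With (4.2), this bounds both $\hat w_2$ and $\hat\psi_2$ by $C^n(1+|s|/n)^{d-n-|m|}$. Now

$$\phi_m=q*\big(n^{-|m|}\partial^{(m)}w_2^\sharp\big)+n^{-|m|}\partial^{(m)}\psi_2^\sharp .$$

The two new functions have the required supports, and their Fourier transforms are bounded by $C^n(1+|\xi|/n)^{d-n}$. Sum over $|m|\le Mn$, and use $(1+|\xi|/(n-d))^{n-d}\le e^d(1+|\xi|/n)^{n-d}$. □

Let $\mathcal F_\delta$ be the set of $f\in L^1(D)$ with

$$\|f\|_1\le1,\qquad f\ge0\text{ on }Z,\qquad\|q*f\|_{L^1(\Omega)}\le\delta.$$

**Proposition 4.4** *Assume (BP). For every compact $K\subset D$ and every $A\ge1$ there is $C$ such that*

$$|\langle f,\phi\rangle|\le(C^n\delta+A^{-n})[\phi]_n \tag{4.3}$$

*for all $n\ge C$, $\delta>0$, $f\in\mathcal F_\delta$ and test functions $\phi$ supported in $K$.*

**Proof.** Call an open set *good* if the assertion holds for all its compact subsets. Unions of good sets are good. Indeed, by (4.1) a partition of unity of order $n$ costs a factor $C_1^n$ with $C_1$ independent of $A$, and we can enlarge $A$ to absorb it. The disc $B^*$ is good by (3.2) and (4.1).

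Suppose that $\bar B(x,r+\eta)$ lies in a good set and that $\bar B(x,\rho)\subset\Omega$, where $\eta<\rho$. For $\phi$ supported in $\bar B(x,r+\rho)$ with $[\phi]_n\le1$, Theorem 4.3 gives

$$|\langle f,\phi\rangle|\le C_A^n\delta+|\langle f,\psi\rangle|+A^{-n}.$$

Apply (4.3) to $\psi$, with $n-d$ and $2AC_A$ in place of $n$ and $A$. For large $n$ we obtain $|\langle f,\phi\rangle|\le C^n\delta+2A^{-n}$. As $A$ is arbitrary, $B(x,r+\rho)$ is good. The connectedness argument of Lemma 3.1 now shows that $D$ is good. □

A *region* is an open set $T$ with $\bar T\subset D$. We measure errors in the local transport (Kantorovich) norm

$$|f|_T=\sup\{\langle f,\phi\rangle:\ \phi\in C_c^1(T),\ \|\nabla\phi\|_\infty\le1\}.$$

It allows rates to be stated with no smoothness assumption on the image.

**Corollary 4.5** *Assume (BP). Let $\delta$ be small and $f\in\mathcal F_\delta$.*

(i) *Given a compact $K\subset D$ and $C_1\ge1$, there is $c>0$ such that, for $n=\lfloor c\log(1/\delta)\rfloor$, every test function supported in $K$ with $[\phi]_n\le C_1^n$ satisfies $|\langle f,\phi\rangle|\le2e^{-n}$.*

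(ii) *For each compact $K\subset Z$ there is $\kappa_0\in(0,1]$ with $\|f\|_{L^1(K)}\le C\delta^{\kappa_0}$.*

(iii) *For each region $T$ we have $|f|_T\le C/\log(1/\delta)$.*

**Proof.** For (i), take $A=eC_1$ in (4.3), and choose $c$ so that $(eCC_1)^n\delta\le1$.

For (ii), let $\chi$ be a cutoff of order $n$, equal to $1$ on $K$ and supported in $Z$. Positivity gives $\|f\|_{L^1(K)}\le\langle f,\chi\rangle$, and (i) applies.

For (iii), fix a Schwartz function $S$ with $\int S=1$ and $\operatorname{supp}\hat S\subset B_1$. Let $\chi$ be a cutoff of order $n$, equal to $1$ on $\bar T$ and supported in $D$. For $\phi$ as in the definition of $|f|_T$, put $\tilde\phi=\chi\cdot(\phi*n^2S(n\,\cdot))$. Then $\|\phi-\tilde\phi\|_\infty\le C/n$ and $[\tilde\phi]_n\le C^n$, so (i) applies again. □

## 5 Deterministic Estimates

We now treat high frequencies, which travel along chains. For a closed arc $\Gamma$ of the unit circle let $S_\Gamma=\{s\theta:\frac14\le s\le4,\ \theta\in\Gamma\}$. Let $\omega$ be supported in $S_\Gamma$ and obey the derivative bounds of a cutoff of order $n$. Let $g$ be holomorphic in $\Sigma$ with $|g(s)|\le C|s|^\beta$. For $t\in\mathbb R$ and large $\lambda$, define $\Psi[t,g]$ by

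$$\widehat{\Psi[t,g]}(\xi)=\omega(\xi/\lambda)\,g(|\xi|)\,e^{-it|\xi|}.$$

**Lemma 5.1** *We have $\|\Psi[t,g]\|_\infty\le C\lambda^{\beta+2}$. For fixed $t$, $\epsilon>0$ and $\alpha$,*

$$|\partial^\alpha\Psi[t,g](x)|\le\lambda^{\beta+2+|\alpha|}(Cn/\lambda)^n\qquad\text{if }|x|\le4,\ \operatorname{dist}(x,t\Gamma)\ge\epsilon.$$

**Proof.** The first bound is immediate. For the second, write

$$\Psi[t,g](x)=(\lambda/2\pi)^2\int e^{i\lambda\Phi(\xi)}g(\lambda|\xi|)\,\omega(\xi)\,d\xi,\qquad\Phi(\xi)=x\cdot\xi-t|\xi| .$$

On $S_\Gamma$ we have $|\nabla\Phi|=|x-t\xi/|\xi||\ge\epsilon$. So $X=\nabla\Phi/(\nabla\Phi\cdot\nabla\Phi)$ and $g(\lambda|\xi|)$ extend holomorphically to polydiscs of a fixed radius about the points of $S_\Gamma$. They are bounded there by $C$ and $C\lambda^\beta$. Integrate by parts $n$ times and apply Lemma 4.2 to $\mathcal L=\operatorname{div}(X\,\cdot)$. Derivatives in $x$ only insert the factor $(i\lambda\xi)^\alpha$. □

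Put $\zeta=-a_-/a_+$. Then $\zeta$ and $1/\zeta$ are bounded in $\Sigma$, and

$$\hat p(s)=a_+(s)\,e^{irs}\big(1-\zeta(s)e^{-2irs}\big). \tag{5.1}$$

Summing a geometric series gives, for $j\ge0$,

$$\Psi[0,1]=q*\sum_{l=0}^{j-1}\Psi\big[(2l+1)r,\ \zeta^l/a_+\big]+\Psi\big[2jr,\ \zeta^j\big]. \tag{5.2}$$

The corresponding identity for $j<0$ follows by interchanging $a_+$ with $a_-$ and $r$ with $-r$. Thus a wave packet at one point of a chain can be exchanged for a packet at another point, together with blurred packets at the midpoints between them.

**Proposition 5.2** *Assume (BP), and let $T$ be a region such that all points of $\bar T$ are anchored. There is $\kappa>0$ such that $|f|_T\le C\delta^\kappa$ for all small $\delta$ and all $f\in\mathcal F_\delta$.*

**Proof.** By a fixed partition of unity it suffices to treat a small disc $T=B(y_0,\epsilon)$ about an anchored point. By compactness, there are finitely many closed arcs $\Gamma_i$ whose interiors cover the circle, integers $j_i$, a number $\epsilon>0$, and compact sets $Z'\subset Z$ and $\Omega'\subset\Omega$, such that:

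- $\bar B(y_0,3\epsilon)\subset D$;
- the $2\epsilon$-neighbourhood of $y_0+2j_ir\Gamma_i$ lies in $Z'$;
- the $2\epsilon$-neighbourhoods of the intermediate arcs $y_0+(2l+1)r\Gamma_i$ lie in $\Omega'$.

Let $\chi$ be an even cutoff of order $n$, equal to $1$ on $\bar B_1$ and supported in $B_2$. Define $\Pi_\lambda$ by $\hat\Pi_\lambda(\xi)=\chi(\xi/\lambda)$, and put $\Delta_\lambda=\Pi_\lambda-\Pi_{\lambda/2}$. A partition of unity of order $n$ writes $\Delta_\lambda$ as a sum of functions $\Psi[0,1]$, one for each arc.

Apply (5.2) with $j=j_i$, translate by $y\in T$, and integrate against $f$. Split the resulting integrals of $q*f$ at $\Omega'$, and those of $f$ at $Z'$. Lemma 5.1 and Corollary 4.5(ii) give

$$|\Delta_\lambda*f(y)|\le C\lambda^{\beta+2}\big(\delta^{\kappa_0}+(Cn/\lambda)^n\big). \tag{5.3}$$

Integration by parts also gives

$$|\Pi_\lambda(x)|\le C\lambda^2\big(Cn/(\lambda|x|)\big)^l,\qquad 0\le l\le n. \tag{5.4}$$

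Fix $M$ so large that, for large $n$, the last terms in (5.3) sum to at most $e^{-n}$ over $\lambda=2Mn,4Mn,\dots$, and $|\Pi_{Mn}(x)|\le e^{-n}$ for $|x|\ge\epsilon$.

Let $\chi'$ be a cutoff of order $n$, equal to $1$ on $\bar B(y_0,2\epsilon)$ and supported in $B(y_0,3\epsilon)$. Then $[\chi'\,\Pi_{Mn}(\cdot-y)]_n\le C^n(1+2M)^n$. Choose $n\asymp\log(1/\delta)$ by Corollary 4.5(i). We obtain $|\Pi_{Mn}*f(y)|\le3e^{-n}$. Summing (5.3) up to $\Lambda=2^JMn$ gives

$$\sup_T|\Pi_\Lambda*f|\le C\big(\Lambda^{\beta+2}\delta^{\kappa_0}+e^{-n}\big).$$

By (5.4) with $l=0$ and $l=4$, we have $\int|x||\Pi_\Lambda|\le Cn^3/\Lambda$. This bounds $\|\phi-\Pi_\Lambda*\phi\|_\infty$ for every $1$-Lipschitz $\phi$. Hence

$$|f|_T\le C\big(n^3/\Lambda+\Lambda^{\beta+2}\delta^{\kappa_0}+e^{-n}\big).$$

Take $\Lambda\asymp\delta^{-\kappa_0/(\beta+3)}$. □

At a free point, the same identity produces an almost invisible perturbation.

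**Proposition 5.3** *Let the region $T$ contain a free point. There are a compact set $V\subset L$ and, for all large $n$, real functions $f_n$ supported in $V$ such that*

$$|f_n|\le1,\qquad\int f_n=0,\qquad|f_n|_T\ge c/n,\qquad\sup_\Omega|q*f_n|\le e^{-n}.$$

**Proof.** Let $y_0\in T$ be free, with direction $\theta$. Choose $\epsilon$ so small that $B(y_0,\epsilon)\subset T$, the closed $3\epsilon$-discs about the points of the chain are disjoint and lie in $L$, and those about the exits miss $\Omega$. Let $V$ be the union of the discs about the points of the chain.

Choose an arc $\Gamma$ about $\theta$ so short that $t\Gamma\subset B(t\theta,\epsilon)$ for the finitely many $t$ used below. Let $\omega$ be a cutoff of order $n$, supported in $S_\Gamma$ and equal to $1$ in a fixed neighbourhood of $\theta$. Fix a real test function $\varphi\ne0$ in $B(y_0,\epsilon)$, and put

$$\varphi_\lambda=\varphi\,e^{i\lambda\theta\cdot x},\qquad G=\varphi_\lambda*\sum_{j=j_-}^{j_+}\Psi[2jr,\zeta^j].$$

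Then $\|G\|_\infty\le C\|\hat\varphi\|_1$. By (5.1), the blurred sum telescopes:

$$q*G=\varphi_\lambda*\Big(\Psi\big[(2j_--1)r,\ a_+\zeta^{j_-}\big]-\Psi\big[(2j_++1)r,\ a_+\zeta^{j_++1}\big]\Big).$$

Take $\lambda=Mn$ with $M$ large. Lemma 5.1 gives $|q*G|\le e^{-2n}$ on $\Omega$ and $|G|\le e^{-2n}$ on $D\setminus V$.

On $B(y_0,\epsilon)$ the terms of $G$ with $j\ne0$ are $O(e^{-2n})$. The term with $j=0$ differs from $\varphi_\lambda$ by at most $\int_{|\xi|\ge c\lambda}|\hat\varphi|=o(1)$.

Let $\chi$ be a cutoff of order $n$, equal to $1$ on $V$ and supported in $D$. On the support of $\hat G$ we have $|\hat\chi|\le(C/M)^n$. Parseval's formula gives $\int\chi G=O(e^{-2n})$, and hence $\int_VG=O(e^{-2n})$.

Let $f_n$ be a small fixed multiple of $1_V(\operatorname{Re}G-m_V)$, where $m_V$ is the mean of $\operatorname{Re}G$ over $V$. Testing against $c\lambda^{-1}\varphi\cos(\lambda\theta\cdot x)$ gives $|f_n|_T\ge c/n$. The other assertions follow from the bounds above. □

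Suppose finally that all points of $D$ are anchored. A point of $D\setminus\Omega$ lies on a line that misses $\Omega$, so it forms a chain by itself and belongs to $Z$. Thus $D\setminus Z=\bar\Omega\setminus Z$ is compact.

**Proposition 5.4** *Assume (BP), and let all points of $D$ be anchored. Let $\chi\in C_c^\infty(D)$ satisfy $0\le\chi\le1$ and equal $1$ near $D\setminus Z$. There are $t,C>0$ such that*

$$\|\chi f\|_{H^{-\beta}}\le C\|q*f\|_{L^2(\Omega^t)}$$

*for all $f\in C^\infty(D)$ that are nonnegative on $Z^t$.*

**Proof.** We first show that, for some compact $\Omega''\subset\Omega$ and $Z''\subset Z$ and some $\tilde\chi\in C_c^\infty(D)$,

$$\|\chi f\|_{H^{-\beta}}\le C\big(\|q*f\|_{L^2(\Omega'')}+\|f\|_{L^1(Z'')}+\|\tilde\chi f\|_{H^{-\beta-1}}\big). \tag{5.5}$$

For this step we may replace $\chi$ by a test function supported in a disc $T$ as in the proof of Proposition 5.2. We use the notation of that proof, with $n$ now fixed and large.

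Choose smooth cutoffs $\chi_\Omega$ and $\chi_Z$, equal to $1$ near $\Omega'$ and $Z'$, with supports $\Omega''\subset\Omega$ and $Z''\subset Z$. Let $\tilde\chi=1$ near $(\Omega''+\bar B_r)\cup Z''\cup\bar T$. Put $g=\tilde\chi f$ and $W=\chi_\Omega(q*g)$.

Split the terms from (5.2) with these cutoffs. Plancherel's theorem, the bound $\|\Psi[2jr,\zeta^j]\|_2\le C\lambda$, and Lemma 5.1 for the remainders give

$$\|\Delta_\lambda*g\|_{L^2(T)}\le C\big(\lambda^\beta\|\hat W\|_{L^2(\lambda/4\le|\xi|\le4\lambda)}+\lambda\|\chi_Zg\|_1+\lambda^{-1}\|g\|_{H^{-\beta-1}}\big).$$

Square, multiply by $\lambda^{-2\beta}$, and sum over large dyadic $\lambda$. The sums converge because $\beta>1$. Now (5.5) follows from the Littlewood–Paley description of $H^{-\beta}$ and the commutator bound

$$\sum_\lambda\lambda^{-2\beta}\|\Delta_\lambda*(\chi g)-\chi\cdot(\Delta_\lambda*g)\|_2^2\le C\|g\|_{H^{-\beta-1}}^2 .$$

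This last bound follows from $|\hat\Delta_\lambda(\xi)-\hat\Delta_\lambda(\xi')|\le C|\xi-\xi'|/\lambda$ and Young's inequality, since the difference vanishes unless $\lambda\asymp|\xi|$ or $\lambda\asymp|\xi'|$.

Return to the given $\chi$, and suppose the proposition fails. Then there are $f_j$, nonnegative on $Z^{1/j}$, with $\|\chi f_j\|_{H^{-\beta}}=1$ and $q*f_j\to0$ in $L^2_{\rm loc}(\Omega)$. For each test function $w\ge0$ in $\Omega$, the sequence

$$\langle(1-\chi)f_j,q*w\rangle=\langle q*f_j,w\rangle-\langle\chi f_j,q*w\rangle$$

is bounded. We can make $q*w$ positive on any given compact subset of $D$, and $(1-\chi)f_j\ge0$ on its support for large $j$. So $(1-\chi)f_j$ is bounded in $L^1_{\rm loc}(D)$. As $\beta>1$, the sequence $f_j$ is bounded in $H^{-\beta}_{\rm loc}(D)$.

By Proposition 3.2 every weak limit point is zero. Thus $\tilde\chi f_j\to0$ in $H^{-\beta-1}$ by Rellich's theorem, and $\|f_j\|_{L^1(Z'')}\to0$ by positivity. This contradicts (5.5). □

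## 6 Stochastic Convergence

By Lemma 2.1 and the Borel–Cantelli lemma, almost surely $\mathcal E_h$ occurs for all large $N$. This does not require any independence between different grids.

**Theorem 6.1** *Let $q$ be a radial mask and $\bar u$ an image.*

(a) *If (BP) holds, then $\|\hat u_h-\bar u\|_{L^1(D)}\to0$ almost surely.*

(b) *Suppose $\bar u$ is bounded away from zero on the part of $D$ outside a closed strip of width less than $2r$. Then another image, which differs from $\bar u$ on every open subset of $D$, produces the same data. If also $Z\ne\emptyset$, then almost surely $\hat u_h$ does not converge to $\bar u$ in $L^1(D)$.*

(c) *No sequence of estimators that are affine functions of the data is consistent in probability at all smooth images satisfying (BP). This remains true if only convergence against each test function in one given disc in $D$ is required.*

**Proof.** (a) Eventually $\mathcal I(\hat u_h)\le\mathcal I(\bar u)$, so the sequence is relatively weakly compact. By Lemma 2.1, each weak limit point $u$ satisfies $q*(u-\bar u)=0$ in $\Omega$. Also $u-\bar u\ge0$ on $Z$, so $u=\bar u$ by Proposition 3.2. Lower semicontinuity gives $\mathcal I(\hat u_h)\to\mathcal I(\bar u)$. Norm convergence follows from the result of [5] recalled in Section 2.

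(b) Write the strip as $\{x:x\cdot\theta\in J\}$, where $J$ is a compact interval of length less than $2r$. We claim that some real exponential polynomial $g$ with $p*g=0$ is positive on $J$.

Otherwise the Hahn–Banach theorem gives a nonzero measure $\mu$ on $J$ that annihilates all such $g$. Then $\hat\mu$ vanishes at every zero of $\hat p$, with at least the same multiplicity. By Titchmarsh's theorem [20], if the support of an integrable function has a convex hull of length $\ell$, its Fourier transform has $(\ell/\pi+o(1))R$ zeros in $|s|\le R$. Applying this to $p$ and to a slight mollification of $\mu$ gives a contradiction.

The function $f(x)=g(x\cdot\theta)$ is real analytic, positive on the strip, and satisfies $q*f=0$. For small $t>0$, the function $u_t=\bar u+tf$ on $D$ is an image with the same data as $\bar u$. Convexity on $D\setminus Z$ and direct calculation on $Z$ give

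$$\mathcal I(u_t)\le\mathcal I(\bar u)+Ct+t\log t\int_Zf .$$

If $Z\ne\emptyset$, this is less than $\mathcal I(\bar u)$ for small $t$. Since $u_t$ is feasible on $\mathcal E_h$, we get $\limsup\mathcal I(\hat u_h)<\mathcal I(\bar u)$. Lower semicontinuity excludes convergence.

(c) Take a real analytic $f\ne0$ with $q*f=0$, as in (b), scaled so that $|f|\le1$ on $D$. The set $D$ contains two disjoint closed discs of radius $r$. Choose a smooth $0\le\chi\le1$ that equals $0$ near one and $1$ near the other. The images

$$u_1=\chi(1+f),\quad u_2=(1-\chi)(1+f),\quad u_3=\chi,\quad u_4=1-\chi$$

all satisfy (BP), and $u_1+u_2-u_3-u_4=f$. Let $\tilde u_i$ be the affine estimates of these images computed with the same noise. Since $Q_hf=0$, we have $\tilde u_1+\tilde u_2-\tilde u_3-\tilde u_4=0$. Consistency would force $f$ to vanish on the given disc, which is impossible. □

**Remark.** Consider an image that vanishes on a disc of radius $R>0$ in $D$ and is bounded away from zero elsewhere. Program $(P)$ is consistent if $R>r$ and inconsistent if $R<r$.

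For the rates, let $\mathcal U=\{u:|u-\bar u|\le\bar u/2\}$. All these images have the same black and bright sets, and their entropies are bounded.

We say that $(P)$ *has rate $\psi_N$ on $T$* if there is $C$ such that, for all large $N$ and every true image $u\in\mathcal U$, we have $|\hat u_h-u|_T\le C\psi_N$ on $\mathcal E_h$. We call $\psi_N$ a *lower bound on $T$* if, for some $c>0$,

$$\liminf_{N\to\infty}\ \inf_{\tilde u}\ \sup_{u\in\mathcal U}\ {\Pr}_u\big(|\tilde u-u|_T\ge c\psi_N\big)>0 .$$

The infimum is over all estimators. They may use $\bar u$, and hence the black set, whereas $(P)$ uses neither.

**Theorem 6.2** *Let $q$ be a defocus mask, $\bar u$ an image and $T$ a region.*

(a) *Under (BP), program $(P)$ has rate $1/\log N$ on $T$.*

(b) *If, in addition, all points of $\bar T$ are anchored, it has rate $N^{-\kappa}$ on $T$ for some $\kappa>0$.*

(c) *If $T$ contains a free point, then $1/\log N$ is a lower bound on $T$. This holds with or without (BP), and even if the total mass is known.*

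**Proof.** By Lemma 2.1, on $\mathcal E_h$ a fixed multiple of $\hat u_h-u$ belongs to $\mathcal F_\delta$ with $\delta=N^{-\min(\gamma,1-\gamma)}$. So (a) follows from Corollary 4.5(iii), and (b) from Proposition 5.2.

For (c), take $f_n$ from Proposition 5.3 with $n=\lceil2\log N\rceil$. For a small fixed $c_1>0$, both $\bar u$ and $\bar u+c_1f_n$ belong to $\mathcal U$, and they have the same mass. Their distance in $|\cdot|_T$ is at least $c/\log N$. On the other hand,

$$\sum_{x\in\Omega_h}(q*f_n)(x)^2\le N^2e^{-2n}\to0,$$

so the total variation distance between the two laws of the data tends to zero. The two-point bound [21, Chapter 2] gives the assertion. □

**Theorem 6.3** *Let $q$ be a defocus mask. Assume (BP), and let all points of $D$ be anchored. With $\gamma=1/(\beta+1)$, program $(P)$ has rate $N^{-1/(\beta+1)}$ on every region $T$. This rate is also a lower bound whenever $T$ meets $L$.*

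**Proof.** Let $f=\hat u_h-u$, and choose $\chi$ as in Proposition 5.4, equal to $1$ also near $\bar T$. The function $k_b*f$ is nonnegative on $Z^b$. Lemma 2.1 and Proposition 5.4 therefore give $\|\chi\cdot(k_b*f)\|_{H^{-\beta}}\le Ch/b$ on $\mathcal E_h$, for small $h$.

For $\phi$ as in the definition of $|f|_T$ we have $\|\phi-k_b*k_b*\phi\|_\infty\le2b$ and $\|k_b*\phi\|_{H^\beta}\le Cb^{1-\beta}$. Hence

$$|\langle f,\phi\rangle|\le Cb+|\langle\chi\cdot(k_b*f),k_b*\phi\rangle|\le C(b+hb^{-\beta}).$$

The choice $b=h^{1/(\beta+1)}$ proves the upper bound.

For the lower bound put $\lambda=N^{1/(\beta+1)}$. Fix a real test function $g\ne0$ with $|\hat g(\xi)|\le C|\xi|^\beta$, for instance a high power of the Laplacian applied to a bump. In a fixed closed square in $T\cap L$, place a number $\asymp\lambda^2$ of functions $g_i=g(\lambda(\cdot-z_i))$ with disjoint supports. For small $c_1$, the images $u_s=\bar u+c_1\sum s_ig_i$, with $s_i=\pm1$, belong to $\mathcal U$.

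By Lemma 4.1(i), $\|q*g_i\|_2\le C\lambda^{-\beta-1}$ and $\|\nabla^2(q*g_i)\|_2\le C\lambda^{1-\beta}$. Sobolev's inequality on the grid cells gives

$$\sum_{x\in\Omega_h}(q*g_i)(x)^2\le CN^2\big(\lambda^{-2\beta-2}+h^4\lambda^{2-2\beta}\big)\le C .$$

So changing one sign changes the law of the data by a bounded Kullback–Leibler divergence.

Given an estimator $\tilde u$, estimate $s_i$ by the sign of $\langle\tilde u-\bar u,g_i\rangle$. By Assouad's argument [21, Chapter 2], under the uniform prior on $s$ the expected fraction of wrong signs is at least some $c_2>0$. This fraction is then at least $c_2/2$ with probability at least $c_2/2$. Testing against $c\lambda^{-1}\sum\pm g_i$ shows that each wrong sign contributes at least $c\lambda^{-3}$ to $|\tilde u-u_s|_T$. The total is at least $c/\lambda$. □

## 7 Practical Aspects

The chain condition accounts for the frame width observed in [14]. Suppose a convex part of the picture is surrounded, inside the window, by a black frame of width larger than $2r$. Then (BP) holds, and no chain can step over the frame. All enclosed points are anchored, whatever lies outside.

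Much less black can suffice. A point of $\Omega^r$ is anchored as soon as $Z$ contains a closed semicircle of radius $2r$ about it, however thin $Z$ is there. The black disc required by (BP) may lie anywhere else in the scene.

Knowing that the scene vanishes outside the window does not replace black inside it. Let $\bar u$ be continuous and positive on $\bar\Omega$ and zero outside, as in [14], and let $q$ be a defocus mask with $r<1/5$. The distance from the centre of $\Omega$ to the boundary takes all values in $[1/2,1/\sqrt2]$ as the direction varies. For some direction it therefore lies in an interval $(2jr,(2j+1)r)$, and the centre is free. By Theorem 6.2(c), no estimator has a minimax rate better than $1/\log N$ over $\mathcal U$, even in the middle of the picture.

The transport bounds give $L^1$ bounds after a final smoothing. If $\bar u$ has bounded variation and $\bar T'\subset T$, then for small $t$

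$$\|k_t*\hat u_h-\bar u\|_{L^1(T')}\le C\big(t+|\hat u_h-\bar u|_T/t\big).$$

Under (BP), the smoothed restoration thus converges in $L^1$ at a polynomial rate near anchored points.

The upper bounds in Theorems 6.2 and 6.3 use only nonnegativity, bounded mass and feasibility. They hold equally for the energy and Fisher information objectives considered in [14], provided these are minimized under a bound on the mass that the true image satisfies. The advantage over linear filters comes from the sign constraint. The entropy adds norm convergence without smoothness in Theorem 6.1(a).

Some restriction on the mask is needed. For a square box mask, $g_1(x_1)g_2(x_2)$ is invisible whenever $g_1$ has mean zero and period equal to the side of the mask. Such a perturbation can be confined to a bright horizontal strip, so a black disc elsewhere does not give uniqueness.

We have not determined the best exponent $\kappa$ in Theorem 6.2(b), nor the exact rate at points that are neither anchored nor free. All results are asymptotic for a fixed mask, and we report no numerical experiments.
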